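# Online Ranking on Graphs: The Minimax Loss from Pairwise Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

In graph-based ranking, the vertices of a similarity graph carry unknown real labels, and ordering two vertices wrongly costs the difference of their labels. We study the online form of this problem, in which an adversary presents $T$ pairs and the learner is told only which vertex of each pair is better. For every connected, weighted, undirected graph, and labels of unnormalized Laplacian energy at most $B$, we show that the minimax total loss is $\sqrt{B(r_1+\dots+r_T)}$ up to universal constants. Here $r_1,r_2,\dots$ are the effective resistances met in a farthest-first traversal of the graph. The lower bound holds even if both labels are revealed after each round. The upper bound is attained by a deterministic perceptron that re-weights its past mistakes. It solves at most two box-constrained quadratic programs per round and needs neither $B$ nor $T$. The upper bound also extends to arbitrary kernels and to corrupted preferences.

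## 1 Introduction

Learning to rank the vertices of a similarity graph was studied by Agarwal (2006, 2008). In the formulation of Agarwal (2008), each vertex has a real label, a mis-ordered pair costs the difference of its labels, and the graph enters through a Laplacian regularizer. The resulting generalization bounds depend on the largest diagonal entry of the kernel, which is in turn bounded using the diameter. That work also suggests learning from pairwise preferences in place of labels. Two questions arise. Which property of a graph determines how well it can be ranked? And how much is lost when the learner sees only order relationships, so that it never observes what its mistakes cost?

In this paper we answer both questions for pairs chosen by an adversary. Start from any vertex, and repeatedly select the vertex with the largest effective resistance to the set already selected. Let $\Gamma_T$ be the sum of the first $T$ of these resistances. For every connected, weighted, undirected graph, and labels of unnormalized Laplacian energy at most $B$, we prove that the minimax total loss over $T$ pairs is

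$$\Theta\big(\sqrt{B\,\Gamma_T}\big)$$

with universal constants, whether the feedback is the true preference or the two labels. On a connected unweighted graph with $n$ vertices, the total loss is therefore $O(\sqrt{Bn\log n})$ for every diameter and every number of rounds.

The closest earlier results concern online inverse linear optimization, which contains our problem (Gollapudi et al, 2021). Dewasurendra (2026) bounds the total loss by a metric entropy integral, using a vote over covers of the function class. Sakaue (2026) obtains the optimal rate $O(\sqrt d)$ for the unit ball of $\mathbb R^d$, using $(dT)^{O(d)}$ linear optimizations. Gupta et al (2026) obtain that rate in polynomial time by revoking old updates of a variable metric.[^1] On a graph of resistance diameter $\rho$, the results for the ball and the usual perceptron bound give $O(\sqrt{B\rho\min(T,n)})$. Our bound is never of larger order and can be polynomially smaller: on a path with $T\ge n$, it replaces $n\sqrt B$ by $\sqrt{Bn\log n}$. Moreover, it is matched by a lower bound on each individual graph.

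Online classification on graphs has been studied by Herbster et al (2005) and Cesa-Bianchi et al (2013). Long (2000) found a $\sqrt{\log T}$ rate for online regression of smooth functions on an interval from exact values, which is the analogue of our rate on the path. Saha et al (2019) study consistency of graph ranking from random pairs, under losses that ignore label differences.

Section 2 gives the setting and Section 3 the algorithm. Section 4 contains the matching upper and lower bounds. Section 5 treats other kernels and other forms of feedback, and Section 6 derives generalization bounds. We close with a discussion in Section 7.

[^1]: We cite this preprint from recollection and use none of its results. It suggested the retirement of old updates in Section 3, and we claim no priority for an efficient algorithm on the ball.

## 2 Preliminaries

Let $G=(V,E,w)$ be a connected, undirected graph with $n\ge2$ vertices and positive edge weights. Let $\mathbf L$ be its unnormalized Laplacian. The *energy* of $f:V\to\mathbb R$ is

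$$\mathcal S(f)=f^T\mathbf Lf=\sum_{\{i,j\}\in E}w(i,j)(f_i-f_j)^2 .$$

Given labels $y\in\mathbb R^V$, we use the ranking loss of Agarwal (2008),

$$\ell(f,i,j)=|y_i-y_j|\Big(\mathbf I_{\{(y_i-y_j)(f_i-f_j)<0\}}+\tfrac12\mathbf I_{\{f_i=f_j\}}\Big).\tag{1}$$

The ranking error $R_S(f)$ on a set $S\subseteq V$ is the average of this loss over pairs of distinct vertices of $S$.

In each round $t=1,\dots,T$, the learner is shown a pair in $V\times V$, outputs a function $f_t$, and incurs the loss (1). Under *preference feedback* it is then told which vertex has the larger label, with ties answered arbitrarily. Under *label feedback* it is told both labels.

We write $\mathcal V_T^{\rm pref}(G,B)$ and $\mathcal V_T^{\rm lab}(G,B)$ for the two minimax expected total losses. The infimum is over randomized learners. The supremum is over labels with $\mathcal S(y)\le B$ and sequences of pairs. Labels determine preferences, so $\mathcal V_T^{\rm lab}\le\mathcal V_T^{\rm pref}$.

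The effective resistance between a vertex $x$ and a nonempty set $P$ is

$$\mathrm{res}(x,P)=\max\{f_x^2: f=0\text{ on }P,\ \mathcal S(f)\le1\}.$$

**Definition 1 (Resistance sequence)** *Fix any $x_0\in V$. For $k=1,\dots,n-1$, let $x_k$ maximize $\mathrm{res}(x,P_{k-1})$, where $P_{k-1}=\{x_0,\dots,x_{k-1}\}$, and let $r_k$ be the maximum value. Put $r_k=0$ for $k\ge n$, and $\Gamma_T=r_1+\dots+r_T$.*

The sequence $r_k$ is nonincreasing. It is the pivot sequence of a Cholesky factorization, with diagonal pivoting, of the inverse of the Laplacian grounded at $x_0$. It can thus be computed in $O(n^3)$ operations. We call the vertices $x_k$ *pivots*.

The *harmonic extension* of $g:P\to\mathbb R$ is its extension to $V$ of least energy. It is linear in $g$ and takes values in $[\min g,\max g]$. A Schur complement of a Laplacian is again a Laplacian (see Dörfler and Bullo, 2013). Hence the energy of the extension is $\sum_{\{x,x'\}\subseteq P}c_{xx'}(g_x-g_{x'})^2$, with coefficients $c_{xx'}\ge0$ that do not depend on $g$.

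**Lemma 1** *Let $1\le k<n$. If $g:P_k\to\mathbb R$ takes values in an interval of length $a$, then its harmonic extension has energy at most $a^2k/r_k$.*

**Proof** For $1\le l\le k$, the least-energy function equal to $1$ at $x_l$ and $0$ on $P_{l-1}$ has energy $1/r_l$. It is the harmonic extension of its own restriction to $P_k$. Therefore $\sum_{l'<l}c_{x_lx_{l'}}\le1/r_l\le 1/r_k$. Summing over $l$ shows that the coefficients total at most $k/r_k$. □

## 3 Basic Algorithm

Let $\mathcal F$ be the space of functions on $V$ that sum to zero, with inner product $\langle f,g\rangle=f^T\mathbf Lg$. This is the reproducing kernel Hilbert space of the pseudo-inverse $\mathbf L^+$. If $\phi_i$ denotes the $i$th column of $\mathbf L^+$, then $\langle f,\phi_i-\phi_j\rangle=f_i-f_j$. Adding a constant to $y$ changes neither loss nor energy, so we may take $y\in\mathcal F$.

Suppose that in round $t$ the vertex $i_t$ is reported better than $j_t$. Let $c_t$ be $1$, $\frac12$ or $0$ according as $f_t$ ranks $i_t$ below, level with, or above $j_t$. Put

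$$z_t=c_t(\phi_{i_t}-\phi_{j_t}).\tag{2}$$

Then $\langle f_t,z_t\rangle\le0$, and if the report is true, the loss is $\langle y,z_t\rangle\ge 0$. For true reports, the total loss is thus at most $\|y\|\,\|\sum_t\alpha_tz_t\|$ for *any* coefficients $\alpha_t\ge1$. The perceptron keeps all its coefficients equal. We let them move in $[1,3]$ so as to keep this norm small.

For later use we describe the algorithm in an arbitrary finite-dimensional Euclidean space, with offsets. In round $t$ it outputs $f_t$ and receives a vector $z_t$ and a number $b_t$ satisfying

$$\langle f_t,z_t\rangle\le b_t.\tag{3}$$

For ranking, $b_t=0$.

The algorithm maintains a coefficient $\alpha_s\in[1,3]$ for each past round, a set $A$ of *active* rounds, and a number $\tau_s>0$ for each $s\in A$. Its current function and its potential are

$$f=\sum_s\alpha_sz_s,\qquad \Psi=\|f\|^2-2\sum_s\alpha_sb_s+\sum_{s\in A}\tau_s\big((\alpha_s-2)^2-1\big).\tag{4}$$

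Initially $A$ is empty, $f=0$ and $\Psi=0$.

The operation RELAX minimizes $\Psi$ over $(\alpha_s)_{s\in A}\in[1,3]^A$ and then removes from $A$ every $s$ with $\alpha_s\in\{1,3\}$. A removed round never returns. Round $t$ proceeds as follows.

1. Output $f_t=f$ and receive $(z_t,b_t)$.
2. Add $z_t$ with coefficient $\alpha_t=2$, leaving $t$ inactive, and RELAX. Let $\Delta_t$ be the net change in $\Psi$ during this step.
3. If $\Delta_t>0$, set $\tau_t=\Delta_t$, add $t$ to $A$, and RELAX again.

Each RELAX is a strictly convex quadratic program over a box, with at most $t$ variables. It uses the vectors only through their inner products, as the dual of a support vector machine does.

Removing a round from $A$ does not change $\Psi$, because its term in the last sum of (4) is zero. Activating $t$ lowers $\Psi$ by exactly $\Delta_t$. Hence $\Psi\le0$ at the end of every round, which gives

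$$\|f\|^2-2\sum_s\alpha_sb_s\le\sum_{s\in A}\tau_s.\tag{5}$$

Only the rounds that are still active appear on the right.

Re-optimizing the coefficients of past examples is familiar from primal-dual online learning (Shalev-Shwartz and Singer, 2007). Freezing a variable when it reaches the boundary follows Beck and Fiala (1981).

## 4 Loss Bounds

### 4.1 Upper Bound

We first show that $\tau_t$ is large only if $z_t$ is poorly explained by the rounds that remain active.

**Lemma 2** *Let $A'$ be the active set at the end of step 2 of round $t$, and let $H=I+\sum_{s\in A'}z_sz_s^*/\tau_s$, where $zz^*$ is the operator $v\mapsto\langle z,v\rangle z$. Then $\Delta_t\le4\langle z_t,H^{-1}z_t\rangle$.*

**Proof** Let $A$ and $\alpha_s$ refer to the start of the round. The active coefficients are interior minimizers, so

$$\langle f_t,z_s\rangle-b_s+\tau_s(\alpha_s-2)=0\qquad(s\in A).$$

Suppose step 2 changes $\alpha_s$ by $\delta_s$. Then $f$ changes by $v=2z_t+\sum_{s\in A}\delta_sz_s$. Expanding (4) and using the identity above, we find that $\Psi$ changes by

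$$4(\langle f_t,z_t\rangle-b_t)+Q(\delta),\qquad Q(\delta)=\|v\|^2+\sum_{s\in A}\tau_s\delta_s^2 .$$

Thus the chosen $\delta$ minimizes $Q$ over a box containing $0$, and $\Delta_t\le Q(\delta)$ by (3).

The derivative of $Q$ at $\delta$ in the direction $-\delta$ is nonnegative. This says that $\langle v,v-2z_t\rangle+\sum_s\tau_s\delta_s^2\le0$, or equivalently $Q(\delta)\le2\langle v,z_t\rangle$.

For $s\in A'$ the new coefficient is interior, so $\tau_s\delta_s=-\langle v,z_s\rangle$. Hence $Q(\delta)\ge\langle v,Hv\rangle$. By Cauchy–Schwarz,

$$Q(\delta)\le2\sqrt{\langle v,Hv\rangle\langle z_t,H^{-1}z_t\rangle}\le2\sqrt{Q(\delta)\langle z_t,H^{-1}z_t\rangle},$$

and the claim follows. □

The next result uses a determinant argument of the kind used for second-order perceptrons (Cesa-Bianchi et al, 2005), applied separately at each size of $\tau$. The basis in its statement may be chosen in hindsight.

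**Theorem 1** *Run the algorithm for $T$ rounds on inputs satisfying (3). Suppose that an orthonormal basis $(e_l)$ and numbers $d_1\ge d_2\ge\dots\ge0$ satisfy*

$$\sum_{l\ge k}\langle z_t,e_l\rangle^2\le d_k^2\qquad\text{for all }k\text{ and }t.\tag{6}$$

*Then the final function and coefficients satisfy*

$$\|f\|^2-2\sum_{t=1}^T\alpha_tb_t\le360\sum_{k=1}^Td_k^2 .$$

**Proof** Let $A$ be the final active set. For $\theta>0$, put

$$A_\theta=\{s\in A:\tau_s>20\theta\},\qquad H_\theta=I+\sum_{s\in A_\theta}z_sz_s^*/\tau_s .$$

Build $H_\theta$ by adding its terms in time order. When the term for $s$ is added, all earlier members of $A_\theta$ were active at the end of step 2 of round $s$. The partial sum is therefore at most the operator of Lemma 2 for that round. By that lemma and the matrix determinant lemma, the new term multiplies the determinant by at least $5/4$. Thus

$$\ln\det H_\theta\ge|A_\theta|\ln(5/4).\tag{7}$$

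Let $\Lambda$ be diagonal in the basis $(e_l)$, with entries $\Lambda_l=\max(1,d_l^2/\theta)^2$. Then

$$\frac1{\Lambda_l}=\int_\theta^\infty\mathbf I_{\{d_l^2\le u\}}\frac{2\theta^2}{u^3}\,du .$$

By (6), $\sum_{l:\,d_l^2\le u}\langle z_s,e_l\rangle^2\le u$ for every $u>0$. Hence $\langle z_s,\Lambda^{-1}z_s\rangle\le2\theta$.

Apply the inequality $\ln\det X\le\operatorname{tr}(X-I)$ to $X=\Lambda^{-1/2}H_\theta\Lambda^{-1/2}$. Since $\Lambda^{-1}\preceq I$, we obtain

$$\ln\det H_\theta\le2\sum_l\ln_+(d_l^2/\theta)+|A_\theta|/10,$$

where $\ln_+=\max(\ln,0)$. Together with (7), this gives $|A_\theta|\le17\sum_l\ln_+(d_l^2/\theta)$.

For $\theta\le d_T^2$ we use instead $|A_\theta|\le T$. For larger $\theta$, only indices $l<T$ contribute to the sum. Since $\int_0^\infty\ln_+(d^2/\theta)\,d\theta=d^2$,

$$\sum_{s\in A}\tau_s=20\int_0^\infty|A_\theta|\,d\theta\le20\Big(Td_T^2+17\sum_{l<T}d_l^2\Big)\le360\sum_{k\le T}d_k^2 .$$

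Now apply (5). □

For graphs this gives the following bound. Its last term vanishes when the reports are true.

**Theorem 2** *Run the algorithm with the vectors (2) and $b_t=0$. The pairs and reports may be arbitrary, and may be chosen after seeing $f_t$. Then for every $T$ and every $y\in\mathbb R^V$,*

$$\sum_{t=1}^T\ell(f_t,i_t,j_t)\le27\sqrt{\mathcal S(y)\,\Gamma_T}+3\sum_{t=1}^T(y_{j_t}-y_{i_t})_+ .$$

**Proof** Obtain $e_1,\dots,e_{n-1}$ by applying Gram–Schmidt to the vectors $\phi_{x_k}-\phi_{x_0}$. The vectors $e_l$ with $l\ge k$ span the functions in $\mathcal F$ that are constant on $P_{k-1}$. Hence

$$\sum_{l\ge k}\langle\phi_i-\phi_j,e_l\rangle^2=\max\{(g_i-g_j)^2: g\text{ constant on }P_{k-1},\ \mathcal S(g)\le1\}.$$

This is the effective resistance between $i$ and $j$ after $P_{k-1}$ is merged into one vertex. Effective resistance satisfies the triangle inequality (Klein and Randić, 1993), so it is at most $2r_k$. Theorem 1 with $d_k^2=2r_k$ gives $\|f\|^2\le720\,\Gamma_T$.

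Write $u_t=y_{i_t}-y_{j_t}$. The loss in round $t$ is $c_t(u_t)_++(1-c_t)(-u_t)_+$. Since $1\le\alpha_t\le3$, this is at most $\alpha_tc_tu_t+3(-u_t)_+$. Finally,

$$\sum_t\alpha_tc_tu_t=\langle y,f\rangle\le\sqrt{720\,\mathcal S(y)\Gamma_T}\le 27\sqrt{\mathcal S(y)\Gamma_T}.\qquad\square$$

### 4.2 Lower Bound

**Theorem 3** *There is a universal constant $c>0$ such that, for every connected, weighted, undirected graph $G$, every $B>0$ and every $T\ge1$,*

$$\mathcal V_T^{\rm lab}(G,B)\ge c\sqrt{B\,\Gamma_T}.$$

The proof is in Appendix A. Uncertainty about a label forces a ranking mistake only if the vertex can be compared with another of nearly the same label. The adversary must therefore preserve many near-ties while spending its energy at all resistance scales. Across many scales, the pigeonhole principle supplies these ties. When it fails to, the values of every low-energy function lie in a set of very small measure, and collapsing that set creates new ties.

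Combining Theorems 2 and 3 gives our main result.

**Corollary 1** *For every connected, weighted, undirected graph $G$, every $B>0$ and every $T\ge1$,*

$$c\sqrt{B\,\Gamma_T}\le\mathcal V_T^{\rm lab}(G,B)\le\mathcal V_T^{\rm pref}(G,B)\le27\sqrt{B\,\Gamma_T}.$$

### 4.3 Examples

*Unweighted graphs.* A walk around a spanning tree has length less than $2n$. Two of the vertices $x_0,\dots,x_k$ are therefore within distance $2n/(k+1)$ of each other. Resistance is at most distance, so $r_k\le2n/(k+1)$. It follows that $\Gamma_T\le2n\ln\min(T+1,n)$. With true reports, the total loss never exceeds $39\sqrt{Bn\ln n}$.

*Paths.* For $k<n$, some vertex has distance at least $n/(3k)$ from $P_{k-1}$, so $r_k\ge n/(6k)$. The minimax loss is $\Theta\big(\sqrt{Bn\ln\min(T+1,n)}\big)$. Up to a constant, the path is thus the hardest unweighted graph for every $T$.

*Expanders.* Suppose $G$ is unweighted and $d$-regular, and the second eigenvalue of $\mathbf L$ is at least $\gamma d$. Then $1/d\le r_k\le2/(\gamma d)$ for $k<n$. For fixed $\gamma$, the minimax loss is $\Theta\big(\sqrt{B\min(T,n)/d}\big)$.

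## 5 Extensions of Basic Algorithm

### 5.1 Other Graph Kernels

Let $\mathbf K$ be any positive semi-definite matrix indexed by $V$. Examples are the normalized, directed and diffusion kernels considered by Agarwal (2008). Run the algorithm in the reproducing kernel Hilbert space of $\mathbf K$, taking $\phi_i$ to be its $i$th column.

Let $p_1\ge p_2\ge\cdots$ be the pivots of its Cholesky factorization with diagonal pivoting, padded with zeros. Thus $p_k$ is the largest squared distance from any $\phi_i$ to the span of the first $k-1$ selected columns. Condition (6) holds with $d_k^2=4p_k$. For true reports and $y$ in the column space of $\mathbf K$, the proof of Theorem 2 gives

$$\sum_{t=1}^T\ell(f_t,i_t,j_t)\le38\sqrt{(y^T\mathbf K^+y)(p_1+\dots+p_T)}.$$

The quantity $\max_iK_{ii}$ that governs the bounds of Agarwal (2008) is the first pivot $p_1$.

### 5.2 Lists

Suppose round $t$ presents a set $S_t$ of two or more vertices, charges $R_{S_t}(f_t)$, and reveals the true order of $S_t$. Let $z_t$ be the average of the vectors (2) over the pairs in $S_t$. Averaging preserves (3) and (6), and $\langle y,z_t\rangle=R_{S_t}(f_t)$. Hence

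$$\sum_{t=1}^TR_{S_t}(f_t)\le27\sqrt{\mathcal S(y)\,\Gamma_T}.$$

### 5.3 Higher-or-Lower Feedback

In contextual search with symmetric loss (Liu et al, 2021), an adversary presents vectors $z$ from a known compact set $Z\subset\mathbb R^d$. The learner guesses $\langle y,z\rangle$, pays the absolute error, and learns only whether its guess was too high or too low. Here the algorithm is optimal for every set $Z$.

Select points of $Z$ greedily, each farthest from the span of its predecessors. Let $d_k$ be the $k$th of these distances, and put $\Gamma_T(Z)=\sum_{k\le T}d_k^2$.

**Theorem 4** *For $\|y\|^2\le B$, the minimax loss of $T$ rounds of contextual search on $Z$ lies between $\sqrt{B\,\Gamma_T(Z)}$ and $19\sqrt{B\,\Gamma_T(Z)}$. The lower bound holds even if $\langle y,z\rangle$ is revealed after each guess.*

**Proof** Write $\Gamma=\Gamma_T(Z)$, which we may assume is positive. Let $(e_k)$ be the Gram–Schmidt basis of the greedy sequence, completed if necessary.

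For the upper bound, guess $\eta\langle f_t,z\rangle$, where $\eta=\sqrt{B/(360\Gamma)}$. Use the feedback to choose $z_t=\pm z$ with $\langle y-\eta f_t,z_t\rangle\ge0$, and set $b_t=\langle f_t,z_t\rangle$. By Theorem 1, the total loss is at most

$$\sum_t\alpha_t(\langle y,z_t\rangle-\eta b_t)\le\frac{\|y\|^2}{2\eta}+\frac\eta2\Big(\|f\|^2-2\sum_t\alpha_tb_t\Big)\le\sqrt{360B\Gamma}.$$

For the lower bound, present the greedy sequence and take $y=\sqrt{B/\Gamma}\sum_{k\le T}\varepsilon_kd_ke_k$ with independent uniform signs $\varepsilon_k$. The $k$th value is a function of the earlier signs plus $\varepsilon_kd_k^2\sqrt{B/\Gamma}$. Its expected error is at least $d_k^2\sqrt{B/\Gamma}$, and these terms sum to $\sqrt{B\Gamma}$. □

## 6 Generalization Bounds

Suppose now that $m$ pairs are drawn independently from an unknown distribution $\mathcal D$ on $V\times V$, together with their true preferences. Let $R_{\mathcal D}(f)=\mathbf E_{(i,j)\sim\mathcal D}\,\ell(f,i,j)$.

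**Theorem 5** *Run the algorithm on the sample, and let $\hat f$ be chosen uniformly from $f_1,\dots,f_m$. For every $\mathcal D$ and every $y$ with $\mathcal S(y)\le B$,*

$$\mathbf E\,R_{\mathcal D}(\hat f)\le\frac{27\sqrt{B\,\Gamma_m}}m .$$

*Conversely, for every $G$ and $m$ there is a distribution $\mathcal D$ on which every learner, even one given the labels of the sampled vertices, has expected error at least*

$$\frac1{16m}\max_{k\le m}\sqrt{Bkr_k}\ \ge\ \frac1{16m}\sqrt{\frac{B\,\Gamma_m}{1+\ln m}}$$

*for some $y$ with $\mathcal S(y)\le B$.*

**Proof** The function $f_t$ is independent of the $t$th pair, so the upper bound follows by taking expectations in Theorem 2.

For the lower bound, let $k\le m$ maximize $kr_k$. Give probability $1/(2m)$ to each pair $(x_l,x_0)$ with $1\le l\le k$, and give the remaining probability to $(x_0,x_0)$. Let $y$ be the harmonic extension of the value $0$ at $x_0$ and independent uniform values $\pm a$ at $x_1,\dots,x_k$, where $a=\frac12\sqrt{Br_k/k}$. By Lemma 1, $\mathcal S(y)\le B$.

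Each of the $k$ pairs is absent from the sample with probability at least $1/2$, and its expected loss is then $a/2$. The expected error is thus at least $ka/(8m)$. The last inequality follows from $\Gamma_m\le kr_k\sum_{l\le m}1/l$. □

**Remark** In the with-replacement model of Agarwal (2008), $2m$ training vertices form $m$ independent uniform pairs. Theorem 5 gives $\mathbf E\,R_V(\hat f)\le\frac n{n-1}\cdot27\sqrt{B\Gamma_m}/m$. On a path with $B=1/n$, this is $O(\sqrt{\log m}/m)$, whereas the stability bounds of that paper decay no faster than $m^{-1/2}$. Those bounds hold with high probability and involve the training error. Ours holds in expectation and involves the energy of the labels.

## 7 Discussion

We have determined the minimax loss of online ranking under a Laplacian energy constraint on every connected undirected graph, up to universal constants. The relevant property of the graph is its whole resistance sequence, of which the diameter bounds only the largest term. In this minimax sense, observing which of two vertices is better is as useful as observing both labels.

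Several questions remain. The proof of Theorem 3 uses the fact that applying a 1-Lipschitz map to the values of a function cannot increase its energy. It therefore does not cover general kernels, or the normalized Laplacian of an irregular graph. For independent pairs, Theorem 5 leaves a gap of order at most $\sqrt{\log m}$. The corruption term in Theorem 2 does not give vanishing average loss under a constant rate of random noise. Finally, we have assumed that the quadratic programs are solved exactly, and we have not optimized constants; our proof gives only $c=2^{-33}$.

## A Proof of Theorem 3

We need one more lemma. It shows that when $kr_{k+1}$ is small, the values of a low-energy function lie in a set of small measure.

**Lemma 3** *Let $k\ge1$, and suppose that $\mathrm{res}(x,P_k)\le\rho$ for all $x$, where $\rho>0$. If $\mathcal S(f)\le B$, then $f(V)$ is covered by at most $6k$ closed intervals of total length at most $12\sqrt{Bk\rho}$.*

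**Proof** Put $\sigma=\sqrt{B\rho/k}$. Take a maximal set of vertices $v_1,\dots,v_N$ whose values differ pairwise by at least $\sigma$. The functions

$$g_l=\big(\sigma/2-|f-f(v_l)|\big)_+$$

have disjoint supports and satisfy $\sum_l|g_l(x)-g_l(x')|\le|f(x)-f(x')|$. Hence $\sum_l\mathcal S(g_l)\le B$.

All but at most $k+1$ of the $g_l$ vanish on $P_k$, and for each of those, $\sigma^2/4=g_l(v_l)^2\le\rho\,\mathcal S(g_l)$. Therefore $N\le k+1+4\rho B/\sigma^2\le6k$. By maximality, the intervals of radius $\sigma$ around the values $f(v_l)$ cover $f(V)$. □

**Proof [of Theorem 3]** We may assume $T\le n-1$. By rescaling the weights and the labels, we may also assume $\Gamma_T=1$ and $B=128$.

Let $g$ attain the maximum defining $r_1$. The single pair $(x_1,x_0)$ with labels $y=\pm\sqrt B\,g$ forces expected loss $\frac12\sqrt{Br_1}$. This proves the theorem when $r_1>2^{-63}$. So assume $r_1\le2^{-63}$. We will force an expected loss of at least $1/800$.

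**Step 1: Levels.** For integers $j\ge0$, let $D_j=|\{1\le k\le T:r_k>2^{-j}\}|$. Then $D_j\le2^j$, and $D_j=0$ for $j\le63$. The pivots $x_k$ with $D_{j-1}<k\le D_j$ form *level* $j$. Put

$$\nu_j=D_j-D_{j-1},\qquad \omega_j=2^{-j}D_j,\qquad \mu=\sum_j2^{-j}\nu_j .$$

A pivot of level $j$ has $2^{-j}<r_k\le2^{1-j}$. Hence $\frac12\le\mu\le1$. Also $\sum_j\omega_j=2\mu\le2$.

Call level $j$ *useful* if $\nu_j\ge D_j/4$ and $\omega_j\ge j^{-2}$. Levels that fail the first condition contribute at most $\mu/2$ to the sum defining $\mu$. Levels that fail the second contribute at most $\sum_{j\ge64}j^{-2}\le1/63$. The useful levels therefore contribute at least $1/5$.

**Step 2: Blocks.** Set $a_0=64$. Given $a_p$, let $s_p$ be the least $j$ with $0<\omega_j\le2^{-a_p/2}$, which exists because $D_j=T$ for all large $j$. Set

$$a_{p+1}=\max\big(\lceil2^{a_p/4}\rceil,\ s_p\big).$$

Then $a_{p+1}\ge2^{a_p/4}\ge12a_p$. *Block* $p$ consists of the useful levels in $[a_p,a_{p+1})$. Every level $j$ of block $p$ satisfies

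$$\omega_j>2^{-a_p/2}.\tag{8}$$

Indeed, if $j<s_p$ this follows from the definition of $s_p$. Otherwise $j<2^{a_p/4}$, and it follows from $\omega_j\ge j^{-2}$.

Choose a residue class of $p$ modulo $5$ whose blocks satisfy

$$\sum_j2^{-j}\nu_j\ge1/25,\tag{9}$$

where the sum runs over their levels.

We build a random function $f$ from independent uniform signs. Starting from $f=0$, we process the nonempty blocks of this class in increasing order. Before each block except the first, we collapse the values of $f$ as in Step 3. We then process the levels of the block in increasing order as in Step 4. If $\mathcal S(f)$ ever exceeds $128$, the construction *fails* and stops.

**Step 3: Collapsing values before block $p$.** Put $a=a_{p-4}$. All levels processed so far are below $a$. Step 4 uses at most one sign per pivot, so at most $2^a$ signs have been drawn. There are thus at most $2^{2^a}$ possibilities for the current function $f$ in a construction that has not failed.

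Let $s=s_{p-2}$, so that $s\le a_{p-1}<a_p$. Since block $p$ is nonempty, we have $1\le D_s<T$. Hence every vertex has resistance at most $r_{D_s+1}\le2^{-s}$ to $P_{D_s}$.

Apply Lemma 3, with $k=D_s$ and $\rho=2^{-s}$, to every one of these possible functions. Let $U$ be the union of all the resulting intervals. The set $U$ does not depend on the signs. The number of intervals is at most

$$2^{2^a}\cdot6\cdot2^{a_{p-1}}\le2^{3a_{p-1}}\le2^{a_p/4}.$$

Since $\omega_s\le2^{-a_{p-2}/2}$ and $a_{p-2}\ge2^{a_{p-3}/4}\ge8^a$, the measure of $U$ is at most

$$2^{2^a}\cdot12\sqrt{128\,\omega_s}\le2^{2^a}\cdot136\cdot2^{-8^a/4}\le2^{-a-1}.\tag{10}$$

Replace $f$ by $\psi_p\circ f$, where $\psi_p(u)=\int_0^u\mathbf I_{\{v\notin U\}}\,dv$. The map $\psi_p$ is deterministic, nondecreasing and 1-Lipschitz. It does not increase the energy, and it shrinks any difference of values by at most $2^{-a-1}$. It is constant on each interval, so $f$ now takes at most $2^{a_p/4}$ values. This last property also holds at the start of the first block, where $f=0$.

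**Step 4: Processing level $j$ of block $p$.** Put $h=2^{-j}$. As we verify below, processing a level $j'$ changes $f$ by at most $2\cdot2^{-j'}$ at each vertex. Since the start of the block, $f$ has therefore moved by at most $4\cdot2^{-a_p}$. So $f(V)$ lies in at most $2^{a_p/4}$ intervals of length $8\cdot2^{-a_p}$.

Divide $\mathbb R$ into half-open cells of length $h$. By (8), the number of cells that meet $f(V)$ is at most

$$9\cdot2^{j-3a_p/4}\le9\cdot2^{-a_p/4}D_j\le D_j/8\le\nu_j/2 .$$

Pairing the pivots of level $j$ within cells leaves at most one unpaired pivot per cell. We can thus select, by a fixed rule, exactly $\lceil\nu_j/4\rceil$ disjoint pairs $(x,x')$ of these pivots with $|f(x)-f(x')|\le h$. Append them to the sequence of pairs to be presented, and draw a fresh sign $\varepsilon$ for each.

Let $g$ equal $2h\varepsilon$ at the first vertex of each new pair and $0$ on the rest of $P_{D_j}$. Extend $g$ harmonically, and replace $f$ by $f+g$. This has the following effects:

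- $|g|\le2h$ everywhere, and $g$ vanishes on all earlier pairs.
- Each new pair satisfies $\varepsilon\,(f(x)-f(x'))\ge h$.
- By Lemma 1, $\mathcal S(g)\le(4h)^2D_j2^j=16\,\omega_j$.

Given the past, $g$ has mean zero. The conditional expectation of the increase in energy is therefore at most $16\,\omega_j$.

**Step 5: The loss.** Consider $\mathcal S(f)$ plus $16$ times the sum of $\omega_j$ over the levels still to be processed. This is a nonnegative supermartingale with initial value at most $32$. By the maximal inequality for such processes, the construction fails with probability at most $1/4$.

If it does not fail, let $y$ be the final function, so that $\mathcal S(y)\le B$. The number $q$ of pairs is deterministic and at most $T$; any remaining rounds are filled arbitrarily. Let $\varepsilon_t$ be the sign of the $t$th pair, and let $h_t=2^{-j}$, where $j$ is its level.

The collapses that follow level $j$ have distinct parameters $a\ge j+1$. By (10), together they shrink a difference by at most $2^{-j-1}$. The label difference of the $t$th pair therefore has sign $\varepsilon_t$ and magnitude at least $h_t/2$.

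The identity of the $t$th pair depends only on earlier signs. Its two labels depend only on $\varepsilon_1,\dots,\varepsilon_t$, because later perturbations vanish on it and the maps $\psi_p$ are deterministic. We use these rules to define a transcript for every sign sequence, with dummy pairs and labels for levels after a failure.

Run any learner on this transcript, regarding a tie as a uniformly random guess. Its guess in round $t$ is independent of $\varepsilon_t$, so it is wrong with probability $1/2$. With probability at least $1/4$, the guess is wrong and the construction does not fail. By (9),

$$\mathbf E\big[\text{total loss}\cdot\mathbf I_{\{\text{no failure}\}}\big]\ge\frac18\sum_{t=1}^qh_t\ge\frac18\cdot\frac14\cdot\frac1{25}=\frac1{800}.$$

Hence some sign sequence without failure gives admissible labels and a sequence of pairs on which the learner's expected loss is at least $1/800$. □
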